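# RULER: Strategic Buyers Can Break the $\sqrt T$ Barrier in Semiparametric Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature manipulation is usually treated as an obstacle to learning personalized prices. We ask whether a seller can learn faster from buyers who lie than from buyers who do not. We use the source-aware model of Zou, Li and Zheng (2026), with sparse linear valuations, an unknown noise distribution of smoothness $m\ge3$, and quadratic manipulation costs. With diverse features, truthful buyers force regret of order $\sqrt T$. If the same buyers are strategic, some of them return, and the cost matrix is known, we show that the minimax regret falls to $\widetilde\Theta(T^{3/(2m+3)})$, provided that the true and reported valuation ranges overlap. Purchases at nearly optimal prices determine the optimal prices only up to a common factor, and a lie of known cost supplies that factor. If the cost matrix is known to relative error $\zeta$, the minimax regret is $\widetilde\Theta(T^{3/(2m+3)}+\min\{\zeta^2T,\sqrt T\})$. If no buyer returns, the comparison reverses and the regret is $\Omega(T^{(2m+1)/(4m+1)})$.

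## 1 Introduction

Lenders and insurers set prices partly from what applicants say about themselves, and applicants shade their answers to pay less. Liu et al. (2025) and Zou, Li and Zheng (2026) design policies that estimate this distortion and undo it. When the noise distribution is unknown, the latter paper's SALE policy has regret $\widetilde O(T^{(2m+3)/(4m+1)})$. Its bound for a known cost matrix has the same exponent as its bound for an unknown cost matrix with repeat buyers.

In this model, however, a buyer chooses her lie using the optimal pricing function, which the seller does not know. Her report therefore contains information that a truthful report lacks. Can the seller be better off, in the order of regret, because buyers lie?

We show that it can. Let $R(u)$ be the optimal revenue from a buyer with mean valuation $u$. By the envelope theorem, her optimal price is $R(u)/R'(u)$. Revenue is insensitive to small pricing errors, so the seller can learn it as a function of the features without experimenting. But the derivative $R'$ is taken with respect to money, and such data do not reveal how many dollars one unit of the feature index is worth. With truthful buyers, learning this one number costs $\sqrt T$. A strategic buyer lies until her marginal cost equals her marginal saving, so the cost of her lie expresses the slope of the optimal price in dollars.

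### 1.1 Main Contributions

First, we construct the policy RULER (Revenue regression Using Lies to Estimate the Rescaling). With returning buyers and a known cost matrix, its regret is $\widetilde O(T^{3/(2m+3)})$, with polylogarithmic dependence on the number of features. For $m=3$ this is $T^{1/3}$, against $T^{9/13}$ for SALE and $T^{1/2}$ for the best policy facing truthful buyers.

Second, we prove that this rate is optimal and determine how it degrades when the cost matrix is known only approximately.

Third, we show that the gain disappears if manipulation, cost information, overlap or returning buyers are removed. Without returning buyers, manipulation makes learning polynomially harder.

| Buyers | Some return | Cost matrix | Earlier bound | This paper |
|---|---|---|---|---|
| truthful | either | irrelevant | $\widetilde\Theta(\sqrt T)$ | $\widetilde\Theta(\sqrt T)$ |
| strategic | no | known | $\widetilde O(T^{\frac{2m+3}{4m+1}})$ | $\Omega(T^{\frac{2m+1}{4m+1}})$ |
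| strategic | yes | unknown | $\widetilde O(T^{\frac{2m+3}{4m+1}})$ | $\widetilde\Theta(\sqrt T)$ |
| strategic | yes | known | $\widetilde O(T^{\frac{2m+3}{4m+1}})$ | $\widetilde\Theta(T^{\frac{3}{2m+3}})$ |

The last column refers to a single class of markets, defined in Section 4.1. It requires independent and diverse new buyers, which the SALE bounds do not.

### 1.2 Related Work

**Pricing with strategic buyers.** The reporting model and the matching of repeat buyers across phases are due to Liu et al. (2025), who assume a known noise distribution. They give $\sqrt T$ upper and lower bounds for a class without our diversity and overlap conditions. Zou, Li and Zheng (2026) add verified features, sparsity and unknown noise. Both papers use matched records as a substitute for the cost matrix. We combine the two to learn demand.

**Pricing with unknown noise.** Our initial estimate follows Fan, Guo and Yu (2024). For truthful buyers with arbitrary contexts, Fan et al. (2026) obtain the minimax exponent $(2m+1)/(4m+1)$ in our notation, using finitely supported contexts for the lower bound. The closest work is Chai et al. (2026), from which we take the diversity condition and the idea of refining estimates on greedily collected data. They prove the rate $\sqrt T$ when the valuation parameter is unknown and $T^{3/(2m+3)}$ when it is known. Thus matched lies are worth as much, in the horizon exponent, as being told the valuation parameter. Unmatched lies bring back the exponent of Fan et al. as a lower bound, despite diversity.

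**Learning from strategic responses.** Dong et al. (2018) learn classifiers from revealed preferences. Bechavod et al. (2021) show that gaming can identify meaningful variables when it changes the true outcome. Here manipulation leaves valuations unchanged, so the benefit has a different source.

### 1.3 Organization and Notation

Section 2 gives the model, Section 3 the policy and Section 4 the results. Section 5 concludes, and the appendices contain the proofs.

Constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on the model constants $(m,\kappa,\tau,B,\delta_z,M)$ introduced below. The symbols $\widetilde O,\widetilde\Theta$ treat sparsity as fixed and hide powers of $\log(dT)$. Norms $\|\cdot\|_{L^p}$ are taken over a new buyer. A "bounded $j$th derivative" means a Lipschitz $(j-1)$th derivative. The intercept coordinate vector is $e$.

## 2 Problem Setting

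Buyers $t=1,\dots,T$ have i.i.d. true features $x^0_t=(x^0_{t,\mathrm V},x^0_{t,\mathrm R},1)\in\mathbb R^{d+1}$, split into verified and reportable parts. A buyer's *true index* is $u=\theta_0^\top x^0$, and her valuation at a visit is $u+z$. The noise $z$ is drawn afresh from a mean-zero law $F$ on $(-\delta_z,\delta_z)$. The seller posts $p\in[0,B]$ and observes $y=\mathbb I\{p\le u+z\}$. Put $S=1-F$ and
$$R(u)=\max_{p\in[0,B]}pS(p-u),\qquad \Gamma(p,u)=R(u)-pS(p-u).$$
Let $g(u)$ be the maximizer, with $g(u)=0$ if $R(u)=0$.

### 2.1 Feature Manipulation

Before each report, the seller announces exploration or exploitation. In exploration, the price cannot depend on the current report, and the buyer is truthful. In exploitation, she chooses the reportable part of $x$ to minimize
$$g(\theta_0^\top x)+\tfrac12(x_{\mathrm R}-x^0_{\mathrm R})^\top A(x_{\mathrm R}-x^0_{\mathrm R}).$$
Let $\beta_{\mathrm R}$ be the reportable block of $\theta_0$, and set $\gamma=(0,A^{-1}\beta_{\mathrm R},0)$ and $\chi=\theta_0^\top\gamma$. In terms of the *reported index* $r=\theta_0^\top x$, the first-order condition reads
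$$x^0-x=\gamma g'(r),\qquad u=h(r):=r+\chi g'(r).\tag{1}$$

### 2.2 Returning Buyers and Cost Information

Independently with probability $\tau$, buyer $t$ returns once, with the same features, before buyer $2t+1$ arrives. Return times are independent of features, noises and the seller's actions. The seller recognizes her before announcing the mode. Buyers optimize each visit separately, as in the earlier papers. A buyer seen in both modes yields a *record* $(x^0,x)$.

The regret $\operatorname{Regret}(T)$ is the expected sum of $\Gamma$ over all visits up to the first visit of buyer $T$.

The seller knows $T$, the sparsity bound $s$ and the model constants. It does not know $\theta_0$, $F$ or the feature law. It is given $\zeta\in[0,\infty]$ and a matrix $\widehat A$ with
$$(1+\zeta)^{-1}A\preceq\widehat A\preceq(1+\zeta)A.$$
The cases $\zeta=0$ and $\zeta=\infty$ are those of a known and an unknown cost matrix.

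## 3 RULER Policy

Let $L=s\log(8dT)$ and let $C_0$ be a large constant. Call the seller *calibrated* if $\zeta\le T^{-1/4}$. Set $n_0=4\lceil L^{C_0}\rceil$ in that case, and $n_0=4\lceil L^{C_0}+\sqrt{LT}\rceil$ otherwise. Define
$$\delta_n=\Big(\frac Ln\Big)^{\frac{m+1}{2m+3}}+\frac{n_0^{1-1/(6+\kappa)}}{n},\qquad \rho_n=\delta_n^{1/(m-1)}.\tag{2}$$

**Algorithm 1 (RULER).**

1. Use the first $n_0$ buyers to compute a pilot estimate $\widetilde\theta$, a unit vector $\bar\gamma$ and a pricing rule $\pi$ (Section 3.1). Set $\widehat\theta=\widetilde\theta$.
2. For $n=n_0,4n_0,16n_0,\dots$, run episode $n$:
   - Serve the first visits of buyers in $(n,4n]$ in exploitation, at price $\pi(x)$.
   - Divide the range of $\widehat\theta^\top x$ into cells of width $\rho_n$. When a buyer in $(n,2n]$ returns and her cell has no record in this episode, serve her in exploration at any price and store her record.
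   - Just before buyer $4n+1$, fit a candidate $(\theta,D,Q)$ (Section 3.2). Set $\widehat\theta=\theta$ and update $\pi$ by (6).

Other return visits repeat the mode and price of the first visit. Prices are truncated to $[0,B]$. If a step is undefined, the policy posts $B/2$ from then on.

### 3.1 Initialization

Buyers in $(0,n_0/4]$ and $(n_0/2,n_0]$ are explored at uniform prices on $[0,B]$. The pilot $\widetilde\theta$ is the least-squares fit of $By$ on $x^0$ in the first group. It is taken over a minimal $T^{-1}$-net, in $\ell_1$, of the parameters allowed by Assumption 1.

Buyers in $(n_0/4,n_0/2]$ are exploited at price $\widetilde\theta^\top x$ and explored if they return. Normalizing $x^0-x$ in any record gives $\bar\gamma=\pm\gamma/\|\gamma\|_2$.

With $w_0=n_0^{-1/4}$, define on a $w_0$-grid of $[-\delta_z,\delta_z]$
$$\widehat S(z)=\frac{B}{w_0n_0}\sum_{n_0/2<t\le n_0}y_t\,\mathbb I\{|p_t-\widetilde\theta^\top x_t^0-z|\le w_0\}.$$
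Given a report $x$, find the record $i$ with $\widetilde\theta^\top x_i$ nearest to $\widetilde\theta^\top x$, and put $\widehat u=\widetilde\theta^\top x_i^0$. The initial rule is $\pi(x)=\widehat u+\arg\max_z(\widehat u+z)\widehat S(z)$.

### 3.2 Revenue Regression

Write $D_0=(\bar\gamma^\top\gamma)g'$, so that $x^0-x=\bar\gamma D_0(r)$. Let $K$ be a large constant. A *candidate* $\vartheta=(\theta,D,Q)$ is a guess for $(\theta_0,D_0,R)$ that satisfies four conditions:

- The vector $\theta$ has at most $s$ nonzero slopes, and $\|\theta-\widetilde\theta\|_1\le1/(20M^2)$.
- The values $D(0),Q(0)$, the first $m-1$ derivatives of $D$ and the first $m+1$ derivatives of $Q$ are bounded by $K$ on $\mathbb R$.
- On $\mathbb R$, $Q'\ge1/K$ and $1+(\theta^\top\bar\gamma)D'\ge1/K$.
- Every record of the episode satisfies $D(\theta^\top x_i)=\bar\gamma^\top(x_i^0-x_i)$.

Its corrected index is
$$u_\vartheta(x)=\theta^\top x+(\theta^\top\bar\gamma)D(\theta^\top x).$$
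Let $\mathcal N$ be a maximal $\delta_n$-separated set of candidates for the pseudometric $\|\theta_1-\theta_2\|_1+\sup_I|Q_1-Q_2|$, where $I=[\delta_z,B-\delta_z]$. RULER selects
$$\vartheta\in\arg\min_{\mathcal N}\sum_{2n<t\le4n}\{p_ty_t-Q(u_\vartheta(x_t))\}^2,\tag{3}$$
using first visits only. The pseudometric ignores $D$ because the records pin it down. This removes the statistical cost of estimating $g'$.

### 3.3 Scale Calibration

Let $G=Q/Q'$. The regression determines the index only up to an affine map $u\mapsto\lambda u+b$, so $G(u_\vartheta(x))$ estimates $\lambda g(u)$. To find $\lambda$, we use the following consequence of the definitions, in which $A$ acts on the reportable block:
$$g'(r)=\frac{\bar\gamma^\top A\bar\gamma}{\theta_0^\top\bar\gamma}\,D_0(r).\tag{4}$$

Intersect the convex hulls of $\{\theta^\top x_i\}$ and $\{\theta^\top x_i^0\}$ over the episode's records. Let $k$ be the tent function of height one on the middle third of this interval. A calibrated seller sets
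$$\widehat\lambda=\frac{\theta^\top\bar\gamma}{\bar\gamma^\top\widehat A\bar\gamma}\cdot\frac{\int kG'}{\int kD}.\tag{5}$$
An uncalibrated seller takes $\widehat\lambda$ to be the ratio of the Euclidean norms of the slope vectors of $\theta$ and $\widetilde\theta$. The new rule is
$$\pi(x)=G(u_\vartheta(x))/\widehat\lambda.\tag{6}$$

## 4 Regret Analysis

### 4.1 Regularity Conditions

Fix an integer $m\ge3$ and constants $\kappa\ge0$, $M\ge1$ and $B>2\delta_z$.

**Assumption 1.** We have $\|x^0\|_\infty\le M$, $\lambda_{\min}(\mathbb Ex^0x^{0\top})\ge1/M$ and $\|\theta_0\|_1\le M$. At most $s$ slopes of $\theta_0$ are nonzero.

**Assumption 2.** On $(-\delta_z,\delta_z)$, $F'>0$, the first $m+1$ derivatives of $F$ are bounded by $M$, and $\phi(z)=z-S(z)/F'(z)$ has $\phi'\ge1/M$. For $u\in I$, the residual $z(u)=g(u)-u$ satisfies $|z(u)|\le\delta_z-1/M$ and $F'(z(u))\ge1/M$.

These are uniform versions of the conditions of Zou, Li and Zheng (2026). In particular, $m$ has the same meaning: $F^{(m)}$ is Lipschitz.

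**Assumption 3.** The index $u$ is supported on an interval $U$, with density within a factor $M$ of $\operatorname{dist}(u,\partial U)^\kappa$. For every vector $v$,
$$\mathbb E\operatorname{Var}(v^\top x^0\mid u)\ge M^{-1}\min_{\lambda,b}\|v-\lambda\theta_0-be\|_2^2.$$

The first part is the diversity condition of Chai et al. (2026). The second is a standard identifiability condition for single-index regression. Both hold for independent uniform features with $\kappa+1$ fixed nonzero slopes, with $M$ independent of $d$.

**Assumption 4.** The eigenvalues of $A$ lie in $[1/M,M]$, and $\|\beta_{\mathrm R}\|_2\ge1/M$. True and reported indices lie in $I$, at distance at least $1/M$ from its endpoints. Moreover, $h'\ge1/M$ on $I$, and $|g'|\ge1/M$ on the reported range $W=h^{-1}(U)$.

The bound on $h'$ is the buyer's strict second-order condition. The bound on $|g'|$ also appears in the analysis of SALE with unknown costs.

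**Assumption 5.** The interval $U\cap W$ has length at least $1/M$.

### 4.2 Estimation Guarantees

**Lemma 1.** *Under Assumption 2, $R'(u)=S(z(u))\ge c$ and $g=R/R'$ on $I$. The first $m+1$ derivatives of $R$ are bounded there. Moreover, $\Gamma(p,u)\asymp(p-g(u))^2$ for $p\in[0,B]$ and $u\in I$.*

Call $(\lambda,b)$ *admissible* if $|\lambda-1|+|b|\le1/2$. Call episode $n$ *ready* if $\bar\gamma$ is available, $\|\widetilde\theta-\theta_0\|_2\le C\sqrt{L/n_0}$, and, for some admissible pair,
$$\|\widehat\theta-\lambda\theta_0-be\|_1\le\rho_n,\qquad\|\Gamma(\pi(x),u)\|_{L^2}\le\delta_n.\tag{7}$$
Write $q=1/(3+\kappa)$. The first result shows that greedy data recover the optimal prices up to a common factor.

**Theorem 1.** *Suppose that Assumptions 1–4 hold, $\tau>0$ and episode $n$ is ready. Put $\varepsilon=\sqrt s\,\delta_n$. With conditional probability at least $1-2T^{-2}$, there is an admissible $(\lambda,b)$ for which the fitted candidate and $\Xi=G(u_\vartheta(x))-\lambda g(u)$ satisfy*
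$$\|\theta-\lambda\theta_0-be\|_1\lesssim\varepsilon,\qquad\|\Xi\|_{L^2}\lesssim\varepsilon^{\frac m{m+1}},\qquad\|\Xi\|_{L^4}^2\lesssim\varepsilon^{1+q}.$$

The $L^2$ bound controls regret. The $L^4$ bound controls the bias passed to the next regression, and its exponent exceeds one, so this bias does not accumulate. The next lemma recovers the factor.

**Lemma 2.** *Suppose also that Assumption 5 holds. On the event of Theorem 1,*
$$|\widehat\lambda-\lambda|\lesssim\varepsilon^{\frac m{m+1}}+\sigma,$$
*where $\sigma=\zeta$ for a calibrated seller and $\sigma=\sqrt{L/n_0}$ otherwise.*

### 4.3 Regret Guarantees

**Theorem 2.** *Under Assumptions 1–5 with $\tau>0$, RULER satisfies*
$$\operatorname{Regret}(T)\le C\Big\{sL\,T^{\frac3{2m+3}}+\sqrt L\,\min\{\zeta^2T,\sqrt T\}+L^{C_0}\Big\}.$$

After initialization, RULER uses only $O(T^{2/(2m+3)})$ records. The proof charges the maximal loss $B$ for each, so the bound also holds if records must be bought at a fixed price.

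**Theorem 3.** *Let $M$ and $T$ be sufficiently large. For every policy, the worst-case regret over markets satisfying Assumptions 1–5 obeys the following bounds.*

*(a) It is at least $c\{T^{3/(2m+3)}+\min\{\zeta^2T,\sqrt T\}\}$, even if the true features are shown with every report.*

*(b) If buyers are always truthful, or if Assumption 5 is dropped, it is at least $c\sqrt T$, even when $\zeta=0$.*

*(c) If $\tau=0$, it is at least $cT^{(2m+1)/(4m+1)}$, even when $\theta_0$ and $A$ are known.*

Theorems 2 and 3(a) give the minimax rate stated in the abstract. For truthful buyers, run the uncalibrated policy with $\bar\gamma=0$, no records and $\widehat u=\widetilde\theta^\top x$. The record arguments become unnecessary, and the same proof gives $\widetilde O(\sqrt T)$. Hence, on one class of markets, manipulation lowers the minimax exponent when $\tau>0$ and $\zeta=0$, and raises it when $\tau=0$.

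## 5 Conclusion and Discussion

A lie of known cost reveals the monetary scale of valuations, which otherwise has to be learned by price experiments. The seller needs matched records to use this information. Without them, a change in demand can be hidden by a change in how buyers lie.

The positive result relies on buyers who respond exactly to the oracle pricing function and share one cost matrix. It does not cover noisy responses or buyers who anticipate the seller's correction. It is also purely statistical, since (3) is an exhaustive search. We do not give an upper bound matching Theorem 3(c).

## Appendix A. Proofs of Estimation Guarantees

If $n_0\ge T$, Theorem 2 is trivial, so assume $n_0\le n\le T$. For $C_0\ge2$, definition (2) gives
$$\delta_n\le2n_0^{-1/(6+\kappa)},\qquad\delta_{4n}\ge\delta_n/4,\qquad n\delta_n^2\ge L\delta_n^{-1/(m+1)}.\tag{EC.1}$$
Thus any fixed expression $CL^C\delta_n^{c}$ is small once $C_0$ is large. The constants below do not depend on $C_0$. Within an episode we write $\delta=\delta_n$ and $\rho=\rho_n$.

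### A.1 Proof of Lemma 1

The derivative of $pS(p-u)$ in $p$ is $1$ when $p-u<-\delta_z$ and $0$ when $p-u>\delta_z$. In between, it equals $-F'(p-u)\{u+\phi(p-u)\}$. Hence revenue is unimodal and $\phi(z(u))=-u$. In a fixed neighborhood of $g(u)$, the derivative has size comparable to $|p-g(u)|$. Integration gives the bounds on $\Gamma$ there, and unimodality and boundedness extend them to $[0,B]$.

The function $\phi$ has $m$ bounded derivatives on $z(I)$, and so does $z(u)=\phi^{-1}(-u)$ on $I$. The envelope theorem and the first-order condition give $R'=gF'(z)=S(z)\ge M^{-2}$. Therefore $R=gR'$, and $R'$ has $m$ bounded derivatives. $\square$

By (1), reports are bounded in $\ell_\infty$. We extend $R$ and $D_0$ from $I$ to $\mathbb R$ as follows. Continue $R''$ and $g''$ by their Taylor polynomials at the endpoints, cut these off smoothly within a small fixed distance, and integrate. This preserves the derivative bounds and the inequalities $R'\ge c$ and $1+\chi g''\ge c$. For large $K$, the triple $(\theta_0,D_0,R)$ is then a candidate in every ready episode.

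### A.2 Technical Lemmas

Let $\mu$ be the law of $u$ and $\nu$ the law of $r$. Since $h$ is bi-Lipschitz, both densities are comparable to the $\kappa$th power of the distance to the boundary. For either law $P$ and any intervals $J'\subseteq J$ in its support,
$$P(J)\gtrsim|J|^{1+\kappa},\qquad\sup_J\frac{dP}{du}\lesssim\frac{P(J)}{|J|},\qquad P(J')\gtrsim\Big(\frac{|J'|}{|J|}\Big)^{1+\kappa}P(J).\tag{EC.2}$$
Indeed, points in the middle third of $J'$ are at least $|J'|/3$ from the boundary, and points of $J$ are at most $|J|$ farther from it.

We also use the standard bound for least squares over a finite class $\mathcal F$ of bounded functions. Given $n$ bounded i.i.d. observations with regression function $f_*$, with probability $1-T^{-2}$ the minimizer satisfies
$$\|\widehat f-f_*\|_{L^2}^2\lesssim\min_{f\in\mathcal F}\|f-f_*\|_{L^2}^2+\frac{\log|\mathcal F|+\log T}{n}.\tag{EC.3}$$
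This follows from Bernstein's inequality and a union bound, because $(Y-f)^2-(Y-f_*)^2$ has mean $\|f-f_*\|_{L^2}^2$ and variance at most a constant times that mean.

The next lemma is a weighted form of the pointwise interpolation argument of Maz'ya and Shaposhnikova (1999).

**Lemma EC.1.** *Let $\psi$ and its first $m+1$ derivatives be bounded on $U$, and let $\|\psi\|_{L^2(\mu)}\le\eta\le1$. Then*
$$\|\psi\|_\infty\lesssim\eta^{2q},\qquad\|\psi'\|_{L^2(\mu)}\lesssim\eta^{\frac m{m+1}},\qquad\|\psi'\|_{L^4(\mu)}^2\lesssim\eta^{1+q}.$$

*Proof.* We have $|\psi|\ge\|\psi\|_\infty/2$ on an interval of length $c\|\psi\|_\infty$. By (EC.2), $\eta^2\gtrsim\|\psi\|_\infty^{3+\kappa}$, which is the first bound.

Let $\psi^*(u)$ be the supremum of the $\mu$-averages of $|\psi|$ over dyadic subintervals $J\ni u$ of $U$. Doob's inequality gives $\|\psi^*\|_{L^2(\mu)}\le2\eta$.

Let $P$ be the degree-$m$ Taylor polynomial of $\psi$ at $u$. By Markov's polynomial inequality, $|J|\sup_J|P'|\lesssim\sup_J|P|$. Consequently $|P|$ exceeds half its supremum on a subinterval of length $c|J|$. By (EC.2), $\sup_J|P|$ is at most a constant times the $\mu$-average of $|P|$ on $J$. Therefore
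$$|J|\,|\psi'(u)|\lesssim\psi^*(u)+|J|^{m+1}.$$
Choosing $|J|^{m+1}\asymp\psi^*(u)$ gives $|\psi'|\lesssim(\psi^*)^{m/(m+1)}$. Jensen's inequality yields the second bound. Since $4m/(m+1)\ge3$, we also have $|\psi'|^4\lesssim\|\psi\|_\infty(\psi^*)^2$, which yields the third. $\square$

**Lemma EC.2.** *In a ready episode, the following holds with conditional probability at least $1-T^{-2}$. Every point of $W$ is within $C(\rho+\delta^{2/(1+\kappa)})$ of a recorded index $r_i$. Moreover, suppose that a candidate satisfies $\|\theta-\lambda\theta_0-be\|_1\le\eta$, with $(\lambda,b)$ admissible and $\delta\le\eta\le1$. Then*
$$E(r)=D(\lambda r+b)-D_0(r)\qquad\text{and}\qquad u_\vartheta(x)-\lambda u-b$$
*are both $O(\eta)$ in $L^2$ and $O(\eta^{2q})$ uniformly.*

*Proof.* Put $p_n=C_1L/n$ with $C_1$ large, so that $p_n\lesssim\delta^2$. At most $CT$ dyadic subintervals of $W$ have $\nu$-mass at least $p_n$. Each contains the reported index of a returning buyer from $(n,2n]$, except with probability $\exp(-\tau C_1L)$. Work on the event that all of them do. Every such buyer shares a cell with a recorded buyer, so by (7) her reported index is within $C_2\rho$ of some $r_i$.

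For $r\in W$, let $J(r)$ be the smallest dyadic interval containing $r$ with length at least $C_3\rho$ and mass at least $C_3p_n$. Split it into $2^m$ equal parts. For large $C_3$, each part has length at least $4C_2\rho$ and, by (EC.2), mass at least $p_n$. Taking every second part gives $m-1$ recorded indices within $2|J(r)|$ of $r$ and at least $2^{-m-1}|J(r)|$ apart.

At a record, the last candidate constraint gives
$$|E(r_i)|=|D(\lambda r_i+b)-D(\theta^\top x_i)|\lesssim\eta.$$
The $(m-1)$th derivative of $E$ is bounded. Lagrange interpolation at the chosen indices therefore gives
$$|E(r)|\lesssim\eta+|J(r)|^{m-1}.$$

By minimality and (EC.2), either $|J(r)|\lesssim\rho$ or $\nu(J(r))\lesssim p_n$. In the second case, $|J(r)|\lesssim p_n^{1/(1+\kappa)}$, and the density at $r$ is $O(p_n/|J(r)|)$. This proves the spacing claim and the uniform bound on $E$. It also gives
$$\int|J(r)|^{2m-2}\,d\nu(r)\lesssim\rho^{2m-2}+p_n\lesssim\delta^2,$$
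which proves the $L^2$ bound. Finally, $u=r+(\theta_0^\top\bar\gamma)D_0(r)$ and $e^\top\bar\gamma=0$, so
$$u_\vartheta(x)-\lambda u-b=\lambda(\theta_0^\top\bar\gamma)E(r)+O(\eta).\qquad\square$$

### A.3 Proof of Theorem 1

Condition on the episode's records, and work on the event of Lemma EC.2. The set $\mathcal N$ is then fixed, and the observations in (3) are i.i.d.

We first bound the prediction error. A ball of functions on $I$ with $m+1$ bounded derivatives has uniform $\delta$-entropy $O(\delta^{-1/(m+1)})$ (Kolmogorov and Tikhomirov 1959). The sparse parameters contribute $O(L)$. By (EC.1), $\log|\mathcal N|\lesssim n\delta^2$.

Some element of $\mathcal N$ is within $\delta$ of $(\theta_0,D_0,R)$. By Lemma EC.2 with $(\lambda,b)=(1,0)$, its prediction is within $O(\delta)$ of $R(u)$ in $L^2$. The regression function of $p_ty_t$ is $R(u)-\Gamma(\pi(x),u)$, which is within $\delta$ of $R(u)$ by (7). Hence, on the event of (EC.3), the fitted candidate satisfies
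$$\|Q(u_\vartheta(x))-R(u)\|_{L^2}\lesssim\delta.\tag{EC.4}$$

We next identify the direction of $\theta$. The prediction equals $H(\theta^\top x)$ for a function with $H'\ge K^{-2}$ on $\mathbb R$. Thus $\|\theta^\top x-H^{-1}(R(u))\|_{L^2}\lesssim\delta$. By (1), $x^0-x$ is a function of $u$, so $\mathbb E\operatorname{Var}(\theta^\top x^0\mid u)\lesssim\delta^2$.

Assumption 3 now gives $(\lambda,b)$ with $\|\theta-\lambda\theta_0-be\|_2\lesssim\delta$. This vector has at most $2s+1$ nonzero entries, so its $\ell_1$ norm is $O(\varepsilon)$. The constraint around $\widetilde\theta$ then implies $\|(\lambda-1)\theta_0+be\|_1\le3/(20M^2)$. Since $\|\beta_{\mathrm R}\|_1\ge1/M$ and $\|\theta_0\|_1\le M$, the pair is admissible.

Finally, put $\psi(u)=Q(\lambda u+b)-R(u)$. Lemma EC.2 and (EC.4) give $\|\psi\|_{L^2}\lesssim\varepsilon$. Since $R'+\psi'=\lambda Q'\ge c$,
$$G(\lambda u+b)=\lambda\,\frac{R(u)+\psi(u)}{R'(u)+\psi'(u)}=\lambda g(u)+O(|\psi(u)|+|\psi'(u)|).\tag{EC.5}$$
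The function $G$ is Lipschitz on bounded sets, so
$$|\Xi|\lesssim|u_\vartheta(x)-\lambda u-b|+|\psi(u)|+|\psi'(u)|.$$
Apply Lemmas EC.1 and EC.2, using $\|f\|_{L^4}^2\le\|f\|_\infty\|f\|_{L^2}$ for the first two terms. This gives both bounds on $\Xi$. $\square$

### A.4 Proof of Lemma 2

For an uncalibrated seller, the claim follows directly from the bounds on $\theta$ and $\widetilde\theta$, since the slopes of $\theta_0$ have norm at least $1/M$.

For a calibrated seller, put $\widetilde k(u)=k(\lambda u+b)$. By the spacing claim in Lemma EC.2, the two convex hulls approximate $\lambda W+b$ and $\lambda U+b$ to within an arbitrarily small constant. By Assumption 5, the support of $\widetilde k$ has length at least $c$ and lies in $U\cap W$ at distance at least $c$ from its endpoints. Both densities are bounded below there.

Integration by parts, (EC.5) and Lemma EC.1 give
$$\int kG'=-\int\widetilde k'(u)G(\lambda u+b)\,du=\lambda\int\widetilde kg'+O(\varepsilon^{\frac m{m+1}}).$$
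Lemma EC.2 gives $\int kD=\lambda\int\widetilde kD_0+O(\varepsilon)$. On $W$, the function $D_0$ has constant sign and $|D_0|\ge c$. By (4), therefore,
$$\frac{\int kG'}{\int kD}=\frac{\bar\gamma^\top A\bar\gamma}{\theta_0^\top\bar\gamma}+O(\varepsilon^{\frac m{m+1}}).$$
Substitute this in (5), and use $\theta^\top\bar\gamma=\lambda\theta_0^\top\bar\gamma+O(\varepsilon)$, $|\theta_0^\top\bar\gamma|\ge c$ and $\bar\gamma^\top A\bar\gamma/\bar\gamma^\top\widehat A\bar\gamma=1+O(\zeta)$. $\square$

## Appendix B. Proofs of Regret Guarantees

### B.1 Proof of Theorem 2

We first show that episode $n_0$ is ready with probability $1-O(T^{-2})$. Under uniform prices, $\mathbb E[By\mid x^0]=u$. Thus (EC.3) and Assumption 1 give $\|\widetilde\theta-\theta_0\|_2\lesssim\sqrt{L/n_0}$, and sparsity gives $\|\widetilde\theta-\theta_0\|_1\lesssim L/\sqrt{n_0}$.

By (EC.2) and a union bound, every point of $W$ is within $C(L/n_0)^{1/(1+\kappa)}$ of an initial record. Hence $\bar\gamma$ is available, and $|\widehat u-u|\lesssim Ln_0^{-1/(4+\kappa)}$ uniformly.

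The windows defining $\widehat S$ lie in $[0,B]$, and $S$ is Lipschitz. Hoeffding's inequality gives, on the grid,
$$|\widehat S-S|\lesssim w_0+L/\sqrt{n_0}+w_0^{-1}\sqrt{L/n_0}\lesssim Ln_0^{-1/4}.$$
The initial rule therefore maximizes a uniform approximation of revenue. Its loss is $O(Ln_0^{-1/(4+\kappa)})$, which is at most $\delta_{n_0}$. This proves (7).

Now suppose that episode $n$ is ready and the event of Theorem 1 holds. The new rule satisfies $|\pi(x)-g(u)|\lesssim|\Xi|+|\widehat\lambda-\lambda|$. Lemmas 1 and 2 give
$$\mathbb E\,\Gamma(\pi(x),u)\lesssim\varepsilon^{\frac{2m}{m+1}}+\sigma^2,\qquad\|\Gamma(\pi(x),u)\|_{L^2}\lesssim\varepsilon^{1+q}+\sigma^2.\tag{EC.6}$$
For either type of seller, $\sigma^2\le\sqrt{L/T}\le(L/T)^{1/(4m+6)}\delta_n$. For large $C_0$, the second bound in (EC.6) is thus at most $\delta_n/4\le\delta_{4n}$. Also $C\varepsilon\le(\delta_n/4)^{1/2}\le\rho_{4n}$. Hence episode $4n$ is ready. All failure events together have probability $O(T^{-2}\log T)$ and contribute $O(1)$ to the regret.

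It remains to add the losses. Initialization and the first episode cost $O(n_0)$. Episode $n$ has $O(1/\rho_n)=O(n^{2/(2m+3)})$ exploration visits, each costing at most $B$. Other return visits at most double the loss from first visits. Summing (EC.6) over the geometric sequence of episodes bounds the remaining loss by
$$C\sum_nn(s\delta_n^2)^{\frac m{m+1}}+CT\sigma^2\lesssim sL\,T^{\frac3{2m+3}}+n_0+T\sigma^2.$$
Here the second term of $\delta_n$ contributes $O(n_0)$, because $2m/(m+1)>1$ and $sn_0^{-2/(6+\kappa)}\le1$. The definitions of $n_0$ and $\sigma$ complete the proof. $\square$

### B.2 Proof of Theorem 3

#### The base market

Take one reportable feature, $u=x^0_{\mathrm R}+B/2$ and $A=1/\chi$. Any further coordinates are independent random signs with zero coefficients, and $A$ is then a multiple of the identity.

Let $F'$ be proportional to $\exp\{-1/(\delta_z^2-z^2)\}$ on its support. This density is smooth on $\mathbb R$ and strictly log-concave on its support. Hence $\phi'>1$, the function $\phi$ ranges over $(-\infty,\delta_z)$, and $0<g'<1$ on $I$.

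Put $u_-=B/2$ and $a=\chi g'(u_-)$. Let $U=[u_-,u_+]$ have length $1.5a$, with density proportional to $\{(u-u_-)(u_+-u)\}^\kappa$. Comparison with the truthful report gives $|u-r|\le\sqrt{2\chi B}$. Fix $\chi$ so small that $2a+2\sqrt{2\chi B}\le|I|/8$, that $h'\ge1/2$ on $I$, and that $u-r\in[0.95a,1.05a]$ for all buyers. Assumptions 1–5 then hold with room to spare for large $M$.

The interval $J^*=[u_-+0.7a,u_-+0.8a]\subset U$ satisfies
$$J^*\cap W=\varnothing,\qquad h^{-1}(J^*)\subset(-\infty,u_--0.15a].\tag{EC.7}$$
Thus nobody reports an index in $J^*$, and buyers in $J^*$ report indices that nobody truly has.

#### Perturbing the revenue function

Let $R_1$ be smooth, equal to $R$ outside the middle half of $I$, and sufficiently close to $R$ in $C^{m+1}$. We construct a noise law with revenue function $R_1$.

Put $z_1(u)=R_1(u)/R_1'(u)-u$, a decreasing bijection of $I$ onto $z(I)$. Define $S_1^\circ(z_1(u))=R_1'(u)$, and let $S_1^\circ=S$ outside $z(I)$. Fix a smooth bump $\varsigma$ of integral one, supported in $(\max z(I),\delta_z)$, and set
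$$S_1=S_1^\circ-\varsigma\int(S_1^\circ-S).$$
This correction keeps the mean at zero. Differentiation gives
$$-S_1'(z_1(u))=R_1'(u)^2/R_1(u).\tag{EC.8}$$
Hence $S_1$ is a small $C^{m+1}$ perturbation of $S$ on a fixed compact subset of the noise support. Its virtual valuation at $z_1(u)$ is $-u$. So it satisfies Assumption 2 and has revenue function $R_1$ on $I$. Optimal reports remain interior and are the unique solutions of (1).

Three properties will be used:

- By (EC.8), $\|S_1'-S'\|_\infty\lesssim\|R_1-R\|_{C^1}$.
- On $z(I)$ we have $S_1^\circ(z)=\min_{u\in I}R_1(u)/(u+z)$. Two perturbations therefore satisfy $\|S_1-S_2\|_\infty\lesssim\|R_1-R_2\|_\infty$.
- If $R_1=R_2$ on an interval $J$, then $S_1=S_2$ on $z_1(J)$.

#### Information bounds

Let $\Delta(P_1,P_2)=\int(dP_1-dP_2)^2/(dP_1+dP_2)$, which is comparable to the squared Hellinger distance. Consider one purchase at price $p$ in two such markets, with true indices $u_1$ and $u_2$.

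Where $S_1$ and $S_2$ differ, both are bounded away from $0$ and $1$. The functions $\sqrt{S_i}$ and $\sqrt{1-S_i}$ are Lipschitz, because $S_i''$ is bounded on $\mathbb R$. Therefore
$$\Delta\lesssim\{S_1(p-u_1)-S_2(p-u_1)\}^2+(u_1-u_2)^2.\tag{EC.9}$$

Suppose further that $\|R_i-R\|_{C^1}\lesssim\epsilon$, $|u_1-u_2|\lesssim\epsilon$ and $R_1(u_1)=R_2(u_2)$. Then
$$\Delta\lesssim\epsilon^2\Gamma_1(p,u_1)+\epsilon^4.\tag{EC.10}$$
To see this, note that the optimal prices differ by $O(\epsilon)$. At $p=g_1(u_1)$, the purchase probabilities differ by $\Gamma_2(p,u_2)/p=O(\epsilon^2)$. Their derivatives in $p$ differ by $O(\epsilon)$. This proves (EC.10) in a fixed neighborhood of $g_1(u_1)$, where the probabilities stay away from $0$ and $1$. Outside that neighborhood, $\Gamma_1\ge c$ and (EC.9) applies.

We use the following form of Assouad's method. Markets are indexed by $\omega\in\{0,1\}^N$, and $\omega^j$ denotes $\omega$ with bit $j$ flipped. For each feature or purchase observation, let $\Delta_j$ compare its conditional laws under $\omega$ and $\omega^j$. Let $\mathcal I$ be the expected sum of $\sum_j\Delta_j$ over all observations, averaged over $\omega$. Let $\overline{\operatorname{Reg}}$ be the average regret.

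**Lemma EC.3.** *Suppose that the exploitation report $x$ has the same law in all markets, and that the optimal prices, as functions of $x$, satisfy*
$$\|p^*_\omega-p^*_{\omega'}\|_{L^2}^2\gtrsim\epsilon^2\|\omega-\omega'\|_1/N.$$
*If $\mathcal I\le N/4$, then $\overline{\operatorname{Reg}}\gtrsim T\epsilon^2$. The same conclusion holds if $\mathcal I\lesssim\epsilon^2\overline{\operatorname{Reg}}+T\epsilon^4$ and $T\epsilon^4/N$ is sufficiently small.*

*Proof.* Compare $\omega$ and $\omega^j$ with the process whose conditional laws are the averages of theirs. Each conditional Kullback–Leibler divergence to this process is at most $\Delta_j/2$. The chain rule and Pinsker's inequality give
$$\operatorname{TV}(P_\omega,P_{\omega^j})^2\le\tfrac12(\mathbb E_\omega+\mathbb E_{\omega^j})\sum_{\text{observations}}\Delta_j.$$
If $\mathcal I\le N/4$, the total variation distance averaged over $\omega$ and $j$ is at most $1/2$. Every estimator of $\omega$ then misses at least $N/4$ bits on average.

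Given the history and the seller's randomization, the price at a first visit is a function of $x$. Estimate $\omega$ by the nearest $p^*_\omega$ to this function in $L^2$. By the separation and Lemma 1, each first visit has average loss at least $c\epsilon^2$.

Under the second hypothesis, $\mathcal I>N/4$ would itself imply $\overline{\operatorname{Reg}}\gtrsim N/\epsilon^2\ge T\epsilon^2$. $\square$

Below, $c_1$ is a sufficiently small constant.

#### Changing the scale: part (b) and the second term of (a)

Take $N=1$, $\lambda=1+\epsilon$ and $\ell(u)=u_-+\lambda(u-u_-)$. Compare the base market with one that has the same feature law, index $\ell(u)$ and cost $\lambda A$. Its revenue function $R_1$ equals $R\circ\ell^{-1}$ on a fixed neighborhood of $U\cup W$, and is joined to $R$ by a fixed cutoff. Thus $\|R_1-R\|_{C^{m+1}}\lesssim\epsilon$.

Near $U\cup W$ we have $g_1\circ\ell=\lambda g$ and $g_1'\circ\ell=g'$, while $\gamma$ is unchanged. By (1), every buyer files the same report in both markets. Her optimal revenue is also the same, but her optimal price is multiplied by $\lambda$.

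Only purchases are informative, and (EC.10) gives $\mathcal I\lesssim\epsilon^2\overline{\operatorname{Reg}}+T\epsilon^4$. Both markets are consistent with $\widehat A=A$ when $\epsilon=c_1\min\{\zeta,T^{-1/4}\}$. Lemma EC.3 yields the second term of (a).

For truthful buyers, use the same pair with equal cost matrices, $x=x^0$ and $\epsilon=c_1T^{-1/4}$.

If Assumption 5 is dropped, shorten $U$ to length $a/2$, so that a fixed gap separates it from $W$. Keep the cost $A$. Require $R_1\circ\ell=R$ near $U$ and $R_1\circ\ell=R^\lambda$ near $W$. Then $g_1\circ\ell=g$ and $\lambda g_1'\circ\ell=g'$ near $W$, so the reports again coincide. The same argument with $\epsilon=c_1T^{-1/4}$ completes (b).

#### Perturbing unreported indices: the first term of (a)

Split $J^*$ into $N$ intervals $J_j=[u_j,u_j+w]$. Fix a nonzero smooth bump $\varphi$ supported in $(0,1)$. With $\epsilon=c_1N^{-m}$, define
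$$R^\flat_\omega(u)=R(u)+\epsilon w\sum_j\omega_j\,\varphi\Big(\frac{u-u_j}{w}\Big).$$
Its $C^{m+1}$ distance from $R$ is $O(c_1)$. Keep $\theta_0$, $A$ and the feature law fixed. By (EC.7), no report changes.

Switching on bit $j$ changes the optimal price only on $J_j$, where the change is $-\epsilon\varphi'R/R'^2+O(\epsilon w+\epsilon^2)$. This gives the separation in Lemma EC.3 for large $N$.

Flipping bit $j$ changes the survival function by $O(\epsilon w)$ on $z(J_j)$, by $O(\epsilon w^2)$ on the support of $\varsigma$, and nowhere else. The intervals $z(J_j)$ have disjoint interiors, so (EC.9) gives $\mathcal I\lesssim T\epsilon^2w^2$. With $N=\lceil T^{1/(2m+3)}\rceil$, we get $\mathcal I\le N/4$. Hence $\overline{\operatorname{Reg}}\gtrsim T\epsilon^2\asymp T^{3/(2m+3)}$, which completes (a).

#### Hiding the perturbation with lies: part (c)

We now change the lies and the feature law so that optimal revenue is the same function of the report in every market. Let $\Phi_\omega=(R^\flat_\omega)^{-1}\circ R$, extended by the identity outside $J^*$. It maps each $J_j$ onto itself and depends there only on $\omega_j$. The function $\Phi_\omega-\mathrm{id}$ has size $O(\epsilon w)$, derivative $O(\epsilon)$ and $C^{m+1}$ norm $O(c_1)$.

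For $u\le u_-$, put
$$g_\omega(u)=g(u)-\frac1\chi\int_u^{u_-}(\Phi_\omega\circ h-h),\qquad R^\sharp_\omega(u)=R(u_-)\exp\Big(-\int_u^{u_-}\frac1{g_\omega}\Big).$$
By (EC.7), $R^\sharp_\omega=R$ on $[u_--0.1a,u_-]$. Let $R_\omega$ equal $R^\flat_\omega$ to the right of $u_-$ and $R^\sharp_\omega$ to the left, joined to $R$ by a fixed cutoff to the left of $W$. Then
$$\|R_\omega-R\|_{C^{m+1}}\lesssim c_1,\qquad\|R_\omega-R\|_{C^1}\lesssim\epsilon,\qquad\|R_\omega-R_{\omega^j}\|_\infty\lesssim\epsilon w.$$

Keep $\theta_0$ and $A$. Let the true index be $\Phi_\omega(u)$, where $u$ has the base law. Its density changes by $O(\epsilon)$ on $J^*$ and nowhere else, so the assumptions still hold.

By construction, $h_\omega=\Phi_\omega\circ h$ on $W$. The law of reports is therefore independent of $\omega$, and $R_\omega(h_\omega(r))=R(h(r))$. The separation of optimal prices persists, because $\Phi_\omega$ moves indices by only $O(\epsilon w)$.

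Consider an exploitation visit. The report carries no information, and there are two cases for the residual $p-h_\omega(r)$.

- If it is at most $z(u_--0.1a)$, bit $j$ matters only when $h(r)\in J_j$ or the residual lies in $z(J_j)$. This involves a bounded number of bits, and (EC.10) applies to each.
- Otherwise, it exceeds the optimal residual by a constant, so $\Gamma\ge c$. Then (EC.9) gives $\sum_j\Delta_j\lesssim N\epsilon^2w^2\lesssim\epsilon^2\Gamma$.

Consider an exploration visit. The true feature contributes $\sum_j\Delta_j\lesssim N\epsilon^2w\lesssim\epsilon^2$, and the purchase contributes $O(N\epsilon^2w^2)$. Since $\tau=0$, the buyer is new and her price is independent of her index. The optimal price has variance at least $c$, so the expected loss is at least $c$.

Altogether, $\mathcal I\lesssim\epsilon^2\overline{\operatorname{Reg}}+T\epsilon^4$. With $N=\lceil T^{1/(4m+1)}\rceil$, we have $T\epsilon^4\le c_1^4N$. Lemma EC.3 gives $\overline{\operatorname{Reg}}\gtrsim T\epsilon^2\asymp T^{(2m+1)/(4m+1)}$. $\square$
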